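# Hardness of Approximation for Budget-Constrained Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a budget-constrained auction, the auctioneer allocates items so as to maximize revenue, and each bidder pays the smaller of his budget and the sum of his winning bids. Garg, Kumar and Pandit gave a factor-1.62 approximation algorithm for this problem. We ask how far this factor can be lowered. We show that every constant factor below 54/49 ≈ 1.102 is NP-hard to achieve, and that under the Unique Games Conjecture so is every constant factor below 8/7 ≈ 1.143. The previous bounds were 16/15 ≈ 1.067 and, under the same conjecture, 243/227 ≈ 1.070. Our bounds hold with equal budgets and two item prices, whether or not discounts are permitted. On a restricted class of auctions that contains our instances for 8/7, that factor is attained in polynomial time. The reduction places bidders and expensive items on a hypercube and lets each such item travel at most one step.

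**Keywords:** auctions, winner determination, budgeted allocation, hardness of approximation.

## 1 Introduction

When many items are sold at once, a bidder may wish to bid on more of them than he can pay for. A budget-constrained auction lets him do so safely. He declares a budget along with his bids, and the auctioneer waives whatever part of his winning bids exceeds it. This makes it difficult to choose the winners, since the revenue from an item depends on what else its buyer receives.

Garg, Kumar and Pandit [7] formulated this choice as the *Budget Constrained Auction Problem (BCAP)*. They proved it NP-hard and gave a 1.62-approximation. With one unit of each item, the problem has since become known as *maximum budgeted allocation*. For that case the factor was lowered to $e/(e-1)$ by Andelman and Mansour [2], to $3/2$ by Azar et al. [3], and to $4/3$ by Chakrabarty and Goel [4] and by Srinivasan [17]. Kalaitzis [9] obtained $4/3-c$ for a small constant $c>0$.

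The lower bounds have stayed much closer to 1. Chakrabarty and Goel [4] showed that factors below $16/15$ are NP-hard. Viswanathan [18] recently raised this to $243/227$ under the Unique Games Conjecture (UGC). The configuration linear program has integrality gap at least $(\sqrt2+1)/2$ [10], but that bound concerns only one relaxation.

In this paper we prove a lower bound of $54/49$ assuming only P ≠ NP, and a lower bound of $8/7$ assuming the UGC as well. The first already exceeds the previous conditional bound. The second doubles the unattainable share of the revenue established in [4], from $1/16$ to $1/8$. A gap between $8/7$ and $4/3-c$ remains for general instances.

Formally, there are $N$ bidders and $M$ types of items. Type $j$ has stock $Q_j$. Bidder $i$ has budget $D_i$ and bids $b_{ij}$ per unit for up to $q_{ij}$ units of type $j$. BCAP is the integer program

$$\max\ \sum_i\Big(\sum_j b_{ij}x_{ij}-d_i\Big)$$

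subject to

$$\sum_i x_{ij}\le Q_j,\qquad \sum_j b_{ij}x_{ij}-d_i\le D_i,\qquad x_{ij}\in\{0,\dots,q_{ij}\},\qquad d_i\ge0 .$$

The variable $d_i$ is the *discount* given to bidder $i$. Setting all discounts to zero gives a special case of the generalized assignment problem, which is also discussed in [7]. Our bounds apply to both versions.

As in [4], our instances have *major* items, each of which exhausts a budget, and *minor* items, which are wasted if all their bidders hold major items. As in [18], the bidders are points of long codes. In [18] every bidder of a code wants every major item of that code, so these items restrict only the number of bidders who hold them. Soundness is then obtained by offering each minor item to four pairwise independent bidders.

Our new step is to give each major item a home point and to offer it only at home and one step away. The items can still be gathered on the set $\{x:x_a=1\}$ for any coordinate $a$. They cannot be gathered on a set such as the one defined by majority, since few points lie next to its boundary. This allows us to offer each minor item to just two bidders, so that many more minor items are wasted.

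The other ingredients are known. Our choice of the two bidders follows the two-query test of Khot et al. [12] and the biased long codes of [6, 11]. We use hypercontractivity in the manner of Kahn, Kalai and Linial [8]. Vertex boundaries were used in a dictatorship test, for a different purpose, by Louis, Raghavendra and Vempala [15].

### 1.1 Paper Outline

Section 2 describes the reduction. Section 3 studies the sets of bidders on which the major items can be placed. Section 4 bounds the revenue and proves the main result, Theorem 3. Appendix A gives the matching algorithm for the restricted class.

## 2 Our Reduction

A *$d$-to-1 game* consists of a bipartite multigraph $(U,V,E)$ without isolated vertices and a map $\pi_e:[dR]\to[R]$ for each edge $e$. Every element of $[R]$ has exactly $d$ preimages under $\pi_e$. A labeling $\sigma$ gives the vertices of $U$ labels in $[dR]$ and those of $V$ labels in $[R]$. It *satisfies* $e=(u,v)$ if $\pi_e(\sigma(u))=\sigma(v)$. The *value* of the game is the largest fraction of edges satisfied by a labeling. We start from the following statement.

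> **H($d$).** For every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish $d$-to-1 games of value at least $1-\eta$ from those of value at most $\eta$.

H(1) is the UGC [11]. H(2) is the 2-to-1 Games Theorem with imperfect completeness, established in a series of papers including [13, 5, 14].

We treat both cases together. Let

$$\alpha=\frac1{d+1},\qquad \beta=(1-\alpha)^d,\qquad \lambda=\frac{\alpha}{1-\beta}.$$

Thus $(\alpha,\beta,\lambda)=(\frac12,\frac12,1)$ for $d=1$, and $(\alpha,\beta,\lambda)=(\frac13,\frac49,\frac35)$ for $d=2$. Note that

$$\alpha+\lambda\beta=\lambda. \tag{1}$$

Fix a rational $\varepsilon\in(0,1)$. Let $\mu_\gamma$ be the distribution on $\{0,1\}^n$ in which the coordinates are independently 1 with probability $\gamma$. Inner products and norms are taken with respect to this distribution. A *noisy copy* of a point is obtained by redrawing each coordinate, independently with probability $\varepsilon$, from its distribution under $\mu_\gamma$. Let $Th(x)$ be the expected value of $h$ at a noisy copy of $x$. Let $E_a$ average a function over coordinate $a$, and put

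$$L_ah=h-E_ah,\qquad \mathrm{Inf}_a(h)=\|L_ah\|_2^2 .$$

All bidders will have the same budget $D$. We set $q_{ij}=Q_j$ when $i$ bids on $j$, and $q_{ij}=0$ otherwise.

**Tables.** A *table* of dimension $n$, bias $\gamma$ and size $m$ contains, for each $x\in\{0,1\}^n$,

- a *group* of $m\mu_\gamma(x)$ bidders, and
- a type of major item with *home* $x$ and stock $\gamma m\mu_\gamma(x)$.

The type with home $x$ receives a bid of $D$ from each bidder in group $x$. It also receives a bid of $D$ from each bidder in a group obtained from $x$ by changing one coordinate from 0 to 1. It receives no other bids.

A *placement* gives every major unit of the table to a bidder who bids on it, with no bidder receiving two. Placements exist, since all units can stay in their home groups. The *profile* of a placement is the function $F:\{0,1\}^n\to[0,1]$ that gives the fraction of each group receiving a unit. Every profile has mean $\gamma$.

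**Theorem 1.** *There is a $\kappa\in(0,\frac12)$, depending only on $\varepsilon$, with the following property. For every profile $F$ of a table of bias $\gamma\in[\frac13,\frac12]$, there are numbers $p_1,\dots,p_n\ge0$ with sum at most 1 such that every $h:\{0,1\}^n\to\mathbb R$ satisfies*

$$|\langle F-\gamma,\,Th\rangle|\le\Big(\sum_a p_a\,\mathrm{Inf}_a(h)\Big)^{\kappa}\Big(\sum_a\mathrm{Inf}_a(h)\Big)^{1/2-\kappa}.$$

We prove Theorem 1 in Section 3. It is important that $\kappa$ does not depend on $n$, and that the $p_a$ do not depend on $h$.

**The auction.** For an edge $e$, define $\nu_e:\{0,1\}^{dR}\to\{0,1\}^R$ by

$$\nu_e(z)_c=1\iff z_a=0\text{ for all }a\in\pi_e^{-1}(c).$$

If $z$ has distribution $\mu_\alpha$, then $\nu_e(z)$ has distribution $\mu_\beta$. The reduction is given in Figure 1. There $Z$ is a positive integer, depending only on $d$ and $R$, that makes all group sizes and major stocks integral.

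---

1. For each $u\in U$, create a table of dimension $dR$, bias $\alpha$ and size $Z\deg(u)$. Its bidders are *left* bidders.
2. For each $v\in V$, create a table of dimension $R$, bias $\beta$ and size $\lambda Z\deg(v)$. Its bidders are *right* bidders.
3. Give every bidder the budget $D=1/(Z|E|)$.
4. Let $P(e,i,k)$ be the probability that the following *experiment* produces $(e,i,k)$.
   - Choose $e=(u,v)$ uniformly, and choose $z$ from $\mu_\alpha$.
   - Independently take a noisy copy $x$ of $z$ and a noisy copy $y$ of $\nu_e(z)$, with biases $\alpha$ and $\beta$ respectively.
   - Independently choose a uniform bidder $i$ from group $x$ of table $u$ and a uniform bidder $k$ from group $y$ of table $v$.
5. Let $t$ be the number of possible triples, $K=\lceil t/\varepsilon\rceil$ and $\tau=D/K$.
6. For each triple $(e,i,k)$, create a type of minor item with stock $\lfloor P(e,i,k)/\tau\rfloor$. Only $i$ and $k$ bid on it, and both bid $\tau$.

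**Fig. 1.** The reduction

---

For fixed $\varepsilon$ and $R$, the reduction takes polynomial time and creates polynomially many units.

The left budgets sum to 1 and the right budgets sum to $\lambda$. The experiment selects each left bidder with probability $D$ and each right bidder with probability $D/\lambda$. The whole stock of type $(e,i,k)$ has price at most $P(e,i,k)$. The rounding in step 6 loses at most $t\tau\le\varepsilon$ in total.

## 3 Analysing Placements

### 3.1 Facts About Noise

We use the following standard facts [16, Chapter 8]. Write $h=\sum_S\hat h(S)\chi_S$ in the orthonormal Fourier basis of $\mu_\gamma$. The operator $T$ multiplies $\hat h(S)$ by $(1-\varepsilon)^{|S|}$, and $L_a$ retains the terms with $a\in S$. Hence $T$ is self-adjoint and commutes with $L_a$. Also, $\mathrm{Inf}_a(h)$ is the squared distance from $h$ to the space of functions that do not depend on coordinate $a$.

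If $E_B$ averages over all coordinates in a set $B$, then

$$\|h-E_Bh\|_2^2=\sum_{S\cap B\ne\emptyset}\hat h(S)^2\le\sum_{a\in B}\mathrm{Inf}_a(h). \tag{2}$$

If $g$ takes values in $[0,1]$, then

$$\sum_a\mathrm{Inf}_a(Tg)=\sum_S|S|(1-\varepsilon)^{2|S|}\hat g(S)^2\le\frac1\varepsilon . \tag{3}$$

We also use the General Hypercontractivity Theorem [16, Chapter 10]. Suppose that both values of each coordinate have probability at least $\omega$, that $r>2$, and that $1-\varepsilon\le(r-1)^{-1/2}\omega^{1/2-1/r}$. Then, for all $h$,

$$\|Th\|_r\le\|h\|_2 . \tag{4}$$

Take $\omega=1/3$. The expression $(r-1)^{-1/2}\omega^{1/2-1/r}$ tends to 1 as $r$ decreases to 2. We can therefore fix an $r>2$, depending only on $\varepsilon$, for which (4) holds. Put $\kappa=\frac12-\frac1r$.

### 3.2 Moving the Major Items

Fix a placement with profile $F$, and choose one major unit of the table uniformly at random. Let $X$ be its home and $X'$ the group in which it is placed. Let $A_a$ be the event that $X'$ is obtained from $X$ by changing coordinate $a$, and let $p_a=\Pr[A_a]$. These events are disjoint, so $\sum_ap_a\le1$.

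**Lemma 1.** *For every function $\varphi$,*

$$\langle F-\gamma,\varphi\rangle=-\sum_a\mathbb E\big[\mathbf 1_{A_a}\,L_a\varphi(X)\big].$$

*Proof.* The point $X$ has distribution $\mu_\gamma$, and $\Pr[X'=x]=F(x)\mu_\gamma(x)/\gamma$. Therefore

$$\langle F-\gamma,\varphi\rangle=\gamma\,\mathbb E[\varphi(X')-\varphi(X)].$$

If no $A_a$ occurs, then $X'=X$. If $A_a$ occurs, then $X_a=0$ and $X'_a=1$, so $E_a\varphi(X)=(1-\gamma)\varphi(X)+\gamma\varphi(X')$. This gives $\gamma(\varphi(X')-\varphi(X))=-L_a\varphi(X)$. ∎

*Proof of Theorem 1.* Apply Lemma 1 to $\varphi=Th$. By Hölder's inequality and (4),

$$|\langle F-\gamma,Th\rangle|\le\sum_ap_a^{1-1/r}\,\|TL_ah\|_r\le\sum_ap_a^{1/2+\kappa}\,\mathrm{Inf}_a(h)^{1/2}.$$

The term with index $a$ equals

$$\big(p_a\mathrm{Inf}_a(h)\big)^\kappa\cdot p_a^{1/2}\cdot\mathrm{Inf}_a(h)^{1/2-\kappa}.$$

The three exponents are positive and sum to 1. A second application of Hölder's inequality, together with $\sum_ap_a\le1$, proves the theorem. ∎

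### 3.3 Passing Along an Edge

**Lemma 2.** *Fix an edge $e$, and let $z$ have distribution $\mu_\alpha$.*

*(a) If $\psi$ is a function on $\{0,1\}^R$ and $h=\psi\circ\nu_e$, then $\mathrm{Inf}_a(h)\le\mathrm{Inf}_{\pi_e(a)}(\psi)$ for every $a\in[dR]$.*

*(b) If $\varphi$ is a function on $\{0,1\}^{dR}$ and $h(y)=\mathbb E[\varphi(z)\mid\nu_e(z)=y]$, then $\mathrm{Inf}_c(h)\le\sum_{a\in\pi_e^{-1}(c)}\mathrm{Inf}_a(\varphi)$ for every $c\in[R]$.*

*Proof.* (a) Let $c=\pi_e(a)$. The function $(E_c\psi)\circ\nu_e$ does not depend on coordinate $a$. Its squared distance from $h$ is $\mathrm{Inf}_c(\psi)$, because $\nu_e(z)$ has distribution $\mu_\beta$.

(b) Let $B=\pi_e^{-1}(c)$ and $h'(y)=\mathbb E[E_B\varphi(z)\mid\nu_e(z)=y]$. The function $E_B\varphi$ depends only on the coordinates outside $B$, and their conditional distribution does not depend on $y_c$. Thus $h'$ does not depend on $y_c$. Conditional expectation does not increase the 2-norm, so

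$$\mathrm{Inf}_c(h)\le\|h-h'\|_2^2\le\|\varphi-E_B\varphi\|_2^2 .$$

Now apply (2). ∎

## 4 Completeness and Soundness

In any allocation, call a bidder *closed* if he receives a major unit, and *open* otherwise. Probabilities and expectations in this section refer to the experiment of Figure 1.

**Lemma 3.** *If the game has value at least $1-\eta$, then some allocation without discounts has revenue at least $1+\lambda-\eta-2\varepsilon$.*

*Proof.* Let $\sigma$ satisfy at least a $1-\eta$ fraction of the edges. Consider a table of bias $\gamma$ and size $m$ whose vertex has label $a$. Send each major unit to the group obtained by setting coordinate $a$ of its home to 1. A group $x$ with $x_a=1$ receives

$$\gamma m\mu_\gamma(x)\Big(1+\frac{1-\gamma}{\gamma}\Big)=m\mu_\gamma(x)$$

units, and we give one to each of its bidders. The closed bidders are then exactly those in groups with $x_a=1$. By (1), the closed bidders of all tables together pay $\alpha+\lambda\beta=\lambda$.

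Now consider a minor type $(e,i,k)$ for which $e$ is satisfied. Give its stock to $i$ if $i$ is open, and to $k$ if $i$ is closed and $k$ is open. Leave all other minor units unsold.

We check that no discount is needed. An open left bidder $i$ receives goods of price at most $\sum_{e,k}P(e,i,k)=D$.

Let $k$ be an open right bidder in group $y$ of table $v$, so that $y_{\sigma(v)}=0$. Let $e=(u,v)$ be a satisfied edge. Given $e$, the pair $(x_{\sigma(u)},y_{\sigma(v)})$ is independent of the other coordinates of $y$. Hence

$$\Pr[i\text{ is closed}\mid e,k]=\Pr[x_{\sigma(u)}=1\mid e,\ y_{\sigma(v)}=0]\le\frac{\alpha}{1-\beta}=\lambda .$$

Since $k$ is selected with probability $D/\lambda$, he receives goods of price at most $D$.

It remains to bound the unsold goods. The edge is unsatisfied with probability at most $\eta$. On a satisfied edge, $z_{\sigma(u)}$ and $\nu_e(z)_{\sigma(v)}$ are never both 1. Both bidders can therefore be closed only if at least one of these two bits is redrawn, in which case the resulting bits are independent. So both are closed with probability at most $2\varepsilon\alpha\beta\le\varepsilon$. Allowing for the rounding in step 6, the minor units bring in at least $1-\eta-2\varepsilon$. ∎

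We next show that, in a game of small value, profiles are nearly uncorrelated with anything on the other side.

**Theorem 2.** *Suppose that the game has value at most $\eta$, and put $\theta=\sqrt{d/\varepsilon}\,\eta^\kappa$. For $u\in U$ and $v\in V$, let $F_u$ and $G_v$ be profiles of the corresponding tables, and let $f_u$ and $g_v$ be arbitrary $[0,1]$-valued functions on their points. Then*

$$\big|\mathbb E[(F_u(x)-\alpha)\,g_v(y)]\big|\le\theta\qquad\text{and}\qquad\big|\mathbb E[f_u(x)\,(G_v(y)-\beta)]\big|\le\theta .$$

*Proof.* For the first inequality, let $p_{u,a}$ be the numbers that Theorem 1 gives for $F_u$. Put $w_{v,c}=\varepsilon\,\mathrm{Inf}_c(Tg_v)$. By (3), $\sum_cw_{v,c}\le1$.

Label the vertices independently, so that $u$ receives $a$ with probability at least $p_{u,a}$ and $v$ receives $c$ with probability at least $w_{v,c}$. An edge $e=(u,v)$ is satisfied with probability at least

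$$s_e=\sum_ap_{u,a}\,w_{v,\pi_e(a)} .$$

The average of $s_e$ over the edges is therefore at most $\eta$.

Conditioned on $e$, the expectation to be bounded equals $\langle F_u-\alpha,Th\rangle$, where $h=(Tg_v)\circ\nu_e$. Lemma 2(a) gives $\mathrm{Inf}_a(h)\le w_{v,\pi_e(a)}/\varepsilon$. Consequently

$$\sum_ap_{u,a}\mathrm{Inf}_a(h)\le\frac{s_e}{\varepsilon},\qquad\sum_a\mathrm{Inf}_a(h)\le\frac d\varepsilon .$$

By Theorem 1, the conditional expectation has absolute value at most $\sqrt{d/\varepsilon}\,s_e^\kappa$. Averaging over $e$, and using the concavity of $s\mapsto s^\kappa$, gives the first inequality.

For the second inequality, let $p_{v,c}$ be the numbers that Theorem 1 gives for $G_v$. Put

$$w_{u,a}=\varepsilon\,\mathrm{Inf}_a(Tf_u),\qquad s_e=\sum_aw_{u,a}\,p_{v,\pi_e(a)} .$$

Labeling at random as before shows that the average of $s_e$ is at most $\eta$. Conditioned on $e$, the expectation equals $\langle G_v-\beta,Th\rangle$, where $h(y')=\mathbb E[Tf_u(z)\mid\nu_e(z)=y']$. Lemma 2(b) gives

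$$\sum_cp_{v,c}\mathrm{Inf}_c(h)\le\frac{s_e}{\varepsilon},\qquad\sum_c\mathrm{Inf}_c(h)\le\frac1\varepsilon .$$

Theorem 1 and concavity again give the bound $\theta$. ∎

An allocation may leave major units unsold or give several to one bidder. The next lemma covers these allocations as well.

**Lemma 4.** *If the game has value at most $\eta$, then every allocation, with arbitrary discounts, has revenue at most $1+\lambda-\alpha\beta+3\theta$.*

*Proof.* Let $f_u(x)$ and $g_v(y)$ be the fractions of closed bidders in the respective groups. We omit subscripts and arguments below.

The closed bidders pay at most their budgets, which sum to $\mathbb Ef+\lambda\,\mathbb Eg$. The open bidders receive only minor units of types that have an open bidder. The experiment selects two closed bidders with probability $\mathbb E[fg]$. Thus

$$\text{revenue}\le\mathbb Ef+\lambda\,\mathbb Eg+1-\mathbb E[fg]. \tag{5}$$

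In each table, match every closed bidder to one of his major units. Since a placement exists, augmenting paths enlarge this matching to a placement, and augmentation keeps every matched bidder matched. We obtain profiles $F_u\ge f_u$ and $G_v\ge g_v$. In particular, $\mathbb Ef\le\alpha$ and $\mathbb Eg\le\beta$.

From $(F-f)(G-g)\ge0$ we get $fg\ge fG+Fg-FG$. Applying Theorem 2 to each of the three terms gives

$$\mathbb E[fg]\ge\beta\,\mathbb Ef+\alpha\,\mathbb Eg-\alpha\beta-3\theta .$$

Substituting in (5),

$$\text{revenue}\le1+(1-\beta)\,\mathbb Ef+(\lambda-\alpha)\,\mathbb Eg+\alpha\beta+3\theta .$$

The coefficients $1-\beta$ and $\lambda-\alpha$ are positive, so the right side is at most $1+\alpha+\lambda\beta-\alpha\beta+3\theta$. The lemma follows from (1). ∎

**Theorem 3.** *Let $W$ denote the sum of the budgets in an instance of BCAP. For every $\delta>0$, it is NP-hard to distinguish between the following cases.*

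- *Some allocation without discounts has revenue at least $(1-\delta)W$.*
- *Every allocation, with arbitrary discounts, has revenue at most $(\frac{49}{54}+\delta)W$.*

*Under the UGC, the same holds with $\frac78$ in place of $\frac{49}{54}$. Hence approximating BCAP within any constant factor below $54/49$ is NP-hard, and under the UGC so is approximating it within any constant factor below $8/7$.*

*These statements hold even when all stocks are 1, all budgets equal a polynomially bounded integer $K$, the positive bids on each item are all 1 or all $K$, and each item of price 1 has two bidders.*

*Proof.* We may assume that $\delta$ is small. Choose a positive rational $\varepsilon\le\delta/3$, which fixes $\kappa$. Then choose $\eta\le\varepsilon$ so small that $3\theta\le\varepsilon$. This is possible because $\theta$ does not depend on $R$. Apply the reduction to the games provided by H($d$).

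We have $W=1+\lambda\ge1$. By Lemmas 3 and 4, the optimal revenue is at least $W-3\varepsilon$ in one case and at most $W-\alpha\beta+\varepsilon$ in the other. Finally,

$$\frac{\alpha\beta}{1+\lambda}=\frac{4/27}{8/5}=\frac5{54}\quad(d=2),\qquad\qquad\frac{\alpha\beta}{1+\lambda}=\frac{1/4}{2}=\frac18\quad(d=1).$$

For the last assertion, treat each unit as a separate item, and divide all bids and budgets by $\tau$. ∎

The first case uses no discounts and the second allows all of them. The two lower bounds therefore also hold when discounts are limited or forbidden.

## References

1. A. A. Ageev and M. I. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 8, 2004.
2. N. Andelman and Y. Mansour. Auctions with budget constraints. In *SWAT*, 2004.
3. Y. Azar, B. Birnbaum, A. R. Karlin, C. Mathieu, and C. T. Nguyen. Improved approximation algorithms for budgeted allocations. In *ICALP*, 2008.
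4. D. Chakrabarty and G. Goel. On the approximability of budgeted allocations and improved lower bounds for submodular welfare maximization and GAP. *SIAM Journal on Computing*, 39(6), 2010.
5. I. Dinur, S. Khot, G. Kindler, D. Minzer, and M. Safra. Towards a proof of the 2-to-1 games conjecture? In *STOC*, 2018.
6. I. Dinur and S. Safra. On the hardness of approximating minimum vertex cover. *Annals of Mathematics*, 162, 2005.
7. R. Garg, V. Kumar, and V. Pandit. Approximation algorithms for budget-constrained auctions. In *APPROX*, 2001.
8. J. Kahn, G. Kalai, and N. Linial. The influence of variables on Boolean functions. In *FOCS*, 1988.
9. C. Kalaitzis. An improved approximation guarantee for the maximum budgeted allocation problem. In *SODA*, 2016. arXiv:1511.09293.
10. C. Kalaitzis, A. Mądry, A. Newman, L. Poláček, and O. Svensson. On the configuration LP for maximum budgeted allocation. *Mathematical Programming*, 154, 2015. arXiv:1403.7519.
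11. S. Khot. On the power of unique 2-prover 1-round games. In *STOC*, 2002.
12. S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37(1), 2007.
13. S. Khot, D. Minzer, and M. Safra. On independent sets, 2-to-2 games, and Grassmann graphs. In *STOC*, 2017.
14. S. Khot, D. Minzer, and M. Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. *Annals of Mathematics*, 198, 2023.
15. A. Louis, P. Raghavendra, and S. Vempala. The complexity of approximating vertex expansion. In *FOCS*, 2013.
16. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
17. A. Srinivasan. Budgeted allocations in the full-information setting. In *APPROX*, 2008.
18. V. Viswanathan. Improved hardness results for Nash social welfare, budgeted allocation and GAP via the Unique Games Conjecture. arXiv:2605.27098, 2026.

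## A A Matching Algorithm for a Restricted Class

Call an auction with unit stocks *split* if its items are divided into major and minor ones so that

- every positive bid on a major item is at least the bidder's budget, and
- each bidder's bids on minor items sum to at most his budget.

For $d=1$ we have $\lambda=1$, so the instances that give the bound $8/7$ are split. We use the pipage rounding of Ageev and Sviridenko [1] to show that split auctions cannot give a larger bound.

Write the vector of bids on each minor item as a positive combination of the indicator vectors of nested nonempty sets of bidders. Collect these sets $A$, with their coefficients $w_A$, over all minor items. Then $\sum_{A\ni i}w_A\le D_i$ for every bidder $i$. For $z\in[0,1]^N$, define

$$\Phi(z)=\sum_iD_iz_i+\sum_Aw_A\Big(1-\prod_{i\in A}z_i\Big),$$

$$\Psi(z)=\sum_iD_iz_i+\sum_Aw_A\min\Big\{1,\ \sum_{i\in A}(1-z_i)\Big\}.$$

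Suppose that $z$ is the indicator vector of the closed bidders. Then the best possible revenue is $\Phi(z)=\Psi(z)$. It is obtained by giving each minor item to its highest open bidder.

**Lemma 5.** *$\Phi(z)\ge\frac78\Psi(z)$ for all $z\in[0,1]^N$.*

*Proof.* Subtract the nonnegative quantity $\sum_i\big(D_i-\sum_{A\ni i}w_A\big)z_i$ from both functions, and compare the coefficients of $w_A$ in what remains. Let $k=|A|$ and $s=\sum_{i\in A}z_i$. By the inequality of arithmetic and geometric means, it suffices to prove

$$s+1-(s/k)^k\ge\tfrac78\min\{s+1,\,k\}\qquad(0\le s\le k).$$

The left side is concave, and the right side is linear on $[0,k-1]$ and on $[k-1,k]$. It is therefore enough to check $s=0$, $s=k$ and $s=k-1$. The first two cases are immediate. The third asks that $(1-1/k)^k\le k/8$. This holds for $k=1$, holds with equality for $k=2$, and follows from $1/e<3/8$ for $k\ge3$. ∎

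**Theorem 4.** *Split auctions have a deterministic polynomial-time factor-$8/7$ approximation algorithm. Under the UGC, achieving any smaller constant factor for them is NP-hard.*

*Proof.* The second statement follows from the proof of Theorem 3.

For the first, consider fractional matchings $x$ between bidders and the major items on which they bid, and let $z_i=\sum_jx_{ij}$. Maximize $\Psi(z)$ over these matchings by linear programming. The maximum is at least the optimal revenue.

While $x$ has fractional edges, choose a cycle among them, or a maximal path if there is no cycle. Add $\xi$ and $-\xi$ alternately along it. An endpoint of the path has just one fractional edge, so all its other edges have value zero. The matching therefore stays feasible as long as the changed values lie in $[0,1]$.

The vector $z$ changes only at bidders that are endpoints of the path. If there are two such bidders, the changes have opposite signs. The function $\Phi$ is multilinear and its mixed second derivatives are nonpositive, so it is convex in $\xi$. Moving $\xi$ to the better end of its range makes another edge integral and does not decrease $\Phi$.

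After polynomially many steps the matching is integral. By Lemma 5, the resulting allocation has at least $7/8$ of the optimal revenue. ∎
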